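# A SHORT PROOF THAT 1-OPTIMAL BISECTIONS OF DENSE GRAPHS ARE NEARLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a graph with non-negative edge weights on an even number $n$ of vertices. Saab and Rao proved that if its density is at least $(1+\epsilon)/(1+2\epsilon)$, then a bisection that cannot be improved by exchanging two vertices costs at most $1+\epsilon$ times the optimum. We give a short, self-contained proof of this theorem. It works with the weight that is missing from the graph, and it uses only the $n/2$ exchanges along one arbitrary matching. The upper bound on which the original proof depends is not needed, but we recover it from the same count. We also show that the density threshold cannot be replaced by a smaller one that is independent of $n$, even for unit weights.

## 1. Preliminaries

Let $G(V,E)$ be an undirected graph without loops on an even number $n \geq 2$ of vertices. A *pair* is a set of two distinct vertices. Each pair $\{i,j\}$ has a weight $c_{ij} \geq 0$, which is $0$ if the pair is not an edge.

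**Bisections and their cost :** A *bisection* $(V_1,V_2)$ divides $V$ into two *sides* of $n/2$ vertices each. It *cuts* the $n^2/4$ pairs that have one vertex on each side, and its *cost* is the total weight of these pairs. A bisection of least cost is *optimal*.

**Exchanges :** An *exchange* moves one vertex from $V_1$ to $V_2$ and another from $V_2$ to $V_1$. A bisection is *1-optimal* if no exchange lowers its cost. The Kernighan-Lin heuristic [2], for example, ends at such a bisection.

**Density :** Let $W$ be the total weight and $M$ the largest weight of a pair. We assume $M>0$. The *density* of $G$ is

$$\gamma = \frac{2W}{n(n-1)M}. \tag{1.1}$$

**The problem and earlier work :** The report of Saab and Rao [1] contains optimality conditions, an eigenvalue bound equivalent to that of Donath and Hoffman [3], and an approximation theorem for 1-optimal bisections of dense graphs. The last of these, Theorem 5.1 of [1], is the result we take as its main theorem.

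The proof in [1] has three stages. The first expresses the effect of an exchange through internal and external degrees. The second sums this expression over all $n^2/4$ exchanges, and finds that a 1-optimal bisection costs at most $nW/(2(n-1))$. The third divides this bound by a lower bound on the optimum and estimates the resulting rational function of $n$, $W$ and $M$.

The bound of the second stage says that a local optimum is no worse than an average bisection, a fact also obtained by Grover [4]. The simplest derivation we know is the component count of Whitley and Sutton [5], see also [6], which determines how many of all the exchanges cut or uncut each edge. The simplest earlier route to the theorem that we know is this count followed by the third stage of [1]. The proof below replaces both parts of that route.

Its ingredients have precedents. Passing to the complementary graph is standard, and so is the argument that a locally maximal cut contains half of the total weight. Counting edge by edge, also over a restricted set of moves, appears in [5,6]. Gutin and Yeo [7] pair off the vertices to construct large bisections, following a result of Haglin and Venkatesan [8] on cuts. Our contribution is to combine these ideas into a direct proof. No cited result is used in it.

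**Notation :** The *deficit* of a pair $\{i,j\}$ is $a_{ij} = M - c_{ij} \geq 0$. We write $H$ for the total deficit of all pairs, and put $K = Mn^2/4$. Since every bisection cuts $n^2/4$ pairs,

$$\text{cost} = K - (\text{total deficit of the cut pairs}). \tag{1.2}$$

Section 2 contains the whole proof of the theorem. The next two sections are supplements: Section 3 recovers the upper bound of [1], and Section 4 shows that the density threshold is sharp.

## 2. Approximation in Dense Graphs

An optimal bisection can cut no more than the whole deficit. We first show that a 1-optimal bisection cuts at least half of it.

**Lemma 2.1 :** The pairs cut by a 1-optimal bisection have total deficit $h \geq H/2$.

**Proof :** Match the vertices of $V_1$ with those of $V_2$ in any way. Consider the $n/2$ exchanges of matched vertices, each applied separately to $(V_1,V_2)$. Every vertex moves in exactly one of them. Hence an uncut pair becomes cut in exactly two of these exchanges, and a cut pair becomes uncut in at most two. The changes in the cut deficit therefore add up to at least $2(H-h) - 2h$. By (1.2) and 1-optimality, none of these changes is positive. Thus $h \geq H/2$. □

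**Theorem 2.1 (Saab and Rao) :** Let $G$ be a graph as in Section 1, and let $\epsilon>0$. Let $y^*$ be the optimal cost and $y$ the cost of any 1-optimal bisection. If $\gamma \geq \dfrac{1+\epsilon}{1+2\epsilon}$, then $y^*>0$ and

$$\frac{|y-y^*|}{y^*} \leq \epsilon .$$

**Proof :** By (1.2) and Lemma 2.1,

$$K-H \;\leq\; y^* \;\leq\; y \;\leq\; K-\frac{H}{2}. \tag{2.1}$$

By (1.1) and the hypothesis,

$$H = (1-\gamma)M\,\frac{n(n-1)}{2} \;\leq\; \frac{2\epsilon}{1+2\epsilon}\,K .$$

This gives $H<K$, so $y^*>0$. It also rearranges to $H/2 \leq \epsilon(K-H)$. Therefore

$$0 \;\leq\; y-y^* \;\leq\; \frac{H}{2} \;\leq\; \epsilon(K-H) \;\leq\; \epsilon y^* . \qquad □$$

The proof uses only a small part of 1-optimality, so it also establishes the following stronger statement.

**Corollary 2.1 :** Under the same assumptions on $G$, the conclusion of Theorem 2.1 holds for every bisection whose sides can be matched so that none of the $n/2$ exchanges of matched vertices lowers the cost.

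For example, let $n=100$ and $\gamma \geq 11/12$. If the 50 exchanges along one matching all fail to improve a bisection, then its cost is within 10% of the optimum. To verify 1-optimality one would have to examine 2500 exchanges.

## 3. An Upper Bound

The proof above bypasses Theorem 4.1 of [1]. That result follows from the same count if the matching is chosen to be light.

**Theorem 3.1 (Saab and Rao) :** The cost $y$ of a 1-optimal bisection satisfies $y \leq \dfrac{nW}{2(n-1)}$.

**Proof :** Put $k=n/2$, and index both sides by the integers modulo $k$. The $k$ matchings $t \mapsto t+s$, for $0 \leq s<k$, partition the cut pairs. One of them therefore has weight $w \leq y/k$.

Consider the $k$ exchanges along this matching. A matched pair stays cut in all of them, and every other pair changes its status in exactly two. The changes in cost are non-negative, so

$$0 \;\leq\; 2(W-y)-2(y-w) \;\leq\; 2W - 4y + \frac{2y}{k}.$$

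Hence $y \leq kW/(2k-1)$, which is the stated bound. □

## 4. Sharpness of the Density Threshold

The two outer inequalities in (2.1) can be nearly tight in the same graph. As a result, the simple estimates of Section 2 lose nothing in the threshold.

**Lemma 4.1 :** For all integers $1 \leq d \leq m$, there is a graph on $4m$ vertices with unit edge weights, and a 1-optimal bisection of it with cost $y$, such that

$$\gamma = 1-\frac{2d-1}{4m-1}, \qquad \frac{y}{y^*} = \frac{2m-d}{2m-2d+1}. \tag{4.1}$$

**Proof :** Take the complete graph on four disjoint sets $A,B,C,D$ of $m$ vertices each. Delete a $d$-regular bipartite graph between $A$ and $D$, and another between $B$ and $C$. Delete a $(d-1)$-regular bipartite graph between $A$ and $B$, and another between $C$ and $D$. Such graphs exist as unions of cyclic matchings. The deleted pairs have deficit $1$ and all other pairs have deficit $0$. Thus $K=4m^2$ and $H=2m(2d-1)$, which gives the value of $\gamma$.

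The bisection $(A\cup C,\,B\cup D)$ cuts every deleted pair. It is therefore optimal, and $y^*=K-H=2m(2m-2d+1)$.

In the bisection $(A\cup B,\,C\cup D)$, each vertex lies in $d$ deleted pairs that are cut and $d-1$ that are not. Exchanging $i$ and $j$ changes the cut deficit by

$$2(d-1)-2(d-a_{ij}) = 2a_{ij}-2 \leq 0 .$$

So this bisection is 1-optimal. Its cost is $y=K-2md=2m(2m-d)$. □

**Theorem 4.1 :** Let $\epsilon>0$ and $\gamma_0<\dfrac{1+\epsilon}{1+2\epsilon}$. Then some graph with unit edge weights and density greater than $\gamma_0$ has a 1-optimal bisection of cost greater than $(1+\epsilon)y^*$.

**Proof :** Choose $g$ with $\max(\gamma_0,\tfrac12)<g<\dfrac{1+\epsilon}{1+2\epsilon}$. Apply Lemma 4.1 with $d=\lceil 2(1-g)m\rceil$, which lies between $1$ and $m$. As $m\to\infty$, (4.1) gives

$$\gamma \to g > \gamma_0, \qquad \frac{y}{y^*} \to \frac{g}{2g-1} > 1+\epsilon .$$

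Any sufficiently large $m$ yields the required graph. □

Taking $d=m$ in Lemma 4.1 gives a graph of density just above $1/2$ with $y/y^*=n/4$. Hence the assumption $\gamma \geq 1/2$ alone does not bound this ratio by any constant.

## 5. Conclusions

The approximation theorem of Saab and Rao follows from comparing two quantities: a 1-optimal bisection cuts at least half of the missing weight, and an optimal bisection cuts at most all of it. Section 2 proved the first fact using the exchanges along a single matching, and deduced the theorem with its original constant. Section 3 obtained their upper bound from the same count. Section 4 showed that their density threshold is the best one that does not depend on the number of vertices.
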